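# A First-Moment Analysis of Distributed Online Bandit Submodular Maximization with Bounded Sampling Violations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main result of Du, Liu, Zhu, Ye and Sun [1]: their distributed bandit algorithm for submodular maximization under a partition matroid has $\mathcal O(T^{8/9})$ $(1-1/e)$-regret and $\mathcal O(T^{7/9})$ cumulative sampling violation. We keep the algorithm and its parameters, and our explicit bounds are no larger than the original ones. The proof follows only the mean of the gradient feedback, and it controls the rounding by a sign argument. It uses no smoothed objective, no mean-square tracking estimate, and no case analysis of swaps. The same tools recover the other two regret theorems of [1] and its lower bound on the sampling violation.

## 1 Introduction

Many selection and coordination tasks amount to maximizing a monotone submodular function under a matroid constraint. The ratio $1-1/e$ cannot be beaten in polynomial time unless $\mathrm P=\mathrm{NP}$ [2], and continuous greedy with pipage rounding attains it [3]. For partition matroids, this method can be distributed over a network in which each agent owns one part of the ground set [4].

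In the online setting, the meta-actions of [5] lead to the Meta-Frank-Wolfe algorithm [6]. The authors in [7] combine it with blocking, gradient averaging and the one-point estimator of [8], and obtain $\mathcal O(T^{8/9})$ bandit regret. For set functions, their queries may be infeasible. Different, centralized algorithms achieve $\widetilde{\mathcal O}(T^{2/3})$ regret with feasible queries only, for partition matroids [9] and for general matroids [10, 11].

The authors in [1] distribute the method of [7] and round the iterate after every Frank-Wolfe step. Their main result, Theorems 4 and 5 of [1], shows that this keeps the regret rate while making infeasible queries rare. The proof passes to a smoothed objective, imports a mean-square tracking estimate from [7], and compares two gradient recursions. The movement caused by rounding is bounded through a three-part invariant, a five-case induction, and a second five-case estimate.

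Three earlier ideas are close to ours. The authors in [12] show that Meta-Frank-Wolfe needs no variance reduction when its experts receive unbiased feedback. We apply that principle to the feedback of [1], which is biased by averaging and by communication delays. Multi-linearity is used in [9] to build a different unbiased gradient estimator. Finally, the authors in [13] identify continuous greedy with on-the-fly rounding, in the limit, with a Poisson process of swaps. Our Lemma 1 expresses the same rarity of large moves in discrete time and for fractional directions.

This paper makes the following contributions.

(i) We bound the expected movement of the rounded iterate by $6\kappa/K$, where $\kappa$ is the rank of the matroid and $K$ is the number of Frank-Wolfe steps. The argument looks only at the input and output of the rounding.

(ii) We deduce Theorem 4 of [1] from this bound and two scalar recursions, and we prove Theorem 5 of [1] with half its constant. No lemma of [1] or [7] is used.

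(iii) We recover Theorems 1 and 2 of [1] from the same calculation, and its Proposition 1 without extremal results for Bernoulli sums.

**Notations:** We write $[n]=\{1,\dots,n\}$. The all-one vector is $\mathbf 1$, the indicator vector of a set $U$ is $\mathbf 1_U$, and $x(n)$ is the $n$-th entry of $\mathbf x$. The entrywise maximum is $\mathbf x\vee\mathbf y$. A norm without a subscript is Euclidean.

## 2 Problem Statement and Preliminaries

### 2.1 The Distributed Online Problem

The ground set $[N]$ is partitioned into $\mathcal A_1,\dots,\mathcal A_I$, with $|\mathcal A_i|=N_i$. Agent $i$ has an integer budget $1\le\kappa_i\le N_i$, and $\kappa=\sum_i\kappa_i$. The feasible family is
$$\mathcal I=\{\mathcal S:\ |\mathcal S\cap\mathcal A_i|\le\kappa_i\ \text{for all } i\}.$$
We write $[\mathbf x]_i$ for the part of $\mathbf x\in\mathbb R^N$ indexed by $\mathcal A_i$, and set $\mathcal M_i=\{\mathbf w\in[0,1]^{N_i}:\mathbf 1^\top\mathbf w\le\kappa_i\}$. The agents communicate over a connected graph of diameter $d_{\mathcal G}$.

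The objectives $f^1,\dots,f^T$ are monotone and submodular, vanish on $\emptyset$, and are at most $\phi$ on $\mathcal I$ (the constant $f^{\max}$ of [1]). As in the proofs of [1], the sequence is arbitrary but fixed before play. If the agents jointly play $\mathcal S^t\in\mathcal I$ at time $t$, their regret is
$$\mathcal R_T=(1-1/e)\max_{\mathcal S\in\mathcal I}\sum_{t=1}^Tf^t(\mathcal S)-\sum_{t=1}^Tf^t(\mathcal S^t).$$

### 2.2 Multi-Linear Extension

*Random rounding* of $\mathbf x\in[0,1]^N$ selects each $n$ independently with probability $x(n)$. The multi-linear extension $F^t(\mathbf x)$ is the expected value of $f^t$ on the selected set.

Let $F$ be an average of the $F^t$. We recall some standard facts [3]. The derivative $\partial_nF$ is an average of marginal values of $n$. These lie in $[0,\phi]$, because singletons are feasible. Submodularity then gives $\partial_m\partial_nF\in[-\phi,0]$, while $\partial_n^2F=0$. Hence $F$ is convex along each direction $\mathbf e_m-\mathbf e_n$ and concave along nonnegative directions. For $\mathbf x,\mathbf y\in[0,1]^N$, it follows that
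$$\|\nabla F(\mathbf x)\|_\infty\le\phi,\qquad\|\nabla F(\mathbf x)-\nabla F(\mathbf y)\|_\infty\le\phi\|\mathbf x-\mathbf y\|_1,\tag{1}$$
$$F(\mathbf y)\ge F(\mathbf x)+\langle\nabla F(\mathbf x),\mathbf y-\mathbf x\rangle-\tfrac{\phi}{2}\|\mathbf y-\mathbf x\|_1^2,\tag{2}$$
$$F(\mathbf y)-F(\mathbf x)\le F(\mathbf x\vee\mathbf y)-F(\mathbf x)\le\langle\nabla F(\mathbf x),\mathbf x\vee\mathbf y-\mathbf x\rangle\le\langle\nabla F(\mathbf x),\mathbf y\rangle.\tag{3}$$

Let $\mathbf u$ be uniform on the unit sphere of $\mathbb R^N$. Then $\mathbb E[u(n)^2]=1/N$, and every monomial in $\mathbf u$ with an odd exponent has mean zero. Expanding any multi-linear polynomial $P$ around $\mathbf x$ therefore gives the exact identities
$$\mathbb E[P(\mathbf x+\delta\mathbf u)]=P(\mathbf x),\qquad \frac N\delta\,\mathbb E[P(\mathbf x+\delta\mathbf u)\,\mathbf u]=\nabla P(\mathbf x).\tag{4}$$

### 2.3 Bounded Stochastic Pipage Rounding

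The operator $\mathcal R_a^b$ of [1] acts on $\mathbf y\in[a,b]^M$. While two entries $m,n$ lie in $(a,b)$, it intersects the line through $\mathbf y$ in direction $\mathbf e_m-\mathbf e_n$ with the box. It then moves to one endpoint of this segment, with probabilities that make the mean displacement zero.

Each such swap sends another entry to $\{a,b\}$ and preserves the sum and the mean. Together with Jensen's inequality along $\mathbf e_m-\mathbf e_n$, this gives the usual properties of pipage rounding:

- **(P1)** At most one entry of the output lies in $(a,b)$.
- **(P2)** The output has the same sum as the input, and its mean is the input.
- **(P3)** If the agents independently round their own parts of a point in $[0,1]^N$, the expected value of $F$ does not decrease.

## 3 Algorithm with Bandit Feedback and Progressive Rounding

### 3.1 Distributed Online Bandit Algorithm

We restate Algorithm 4 of [1]. The horizon consists of $Q=T/L$ blocks of length $L$. The other parameters satisfy $K\le L$, $\delta>0$, $0<\alpha\le1-2\delta$ and $\rho_k\in(0,1]$. For each $k\in[K]$, agent $i$ has an expert $\mathcal E_i(k)$, that is, an online linear maximizer over $\widetilde{\mathcal M}_i=\alpha\mathcal M_i+\delta\mathbf 1$.

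> **Algorithm 1** (agent $i$ in block $q$). Start from $\mathbf x_i^q(1)=\delta\mathbf 1\in\mathbb R^N$ and $\mathbf d_i^q(0)=\mathbf 0$.
>
> *Distributed Frank-Wolfe phase.* For $k=1,\dots,K$:
>
> 1. Obtain $\mathbf v_i^q(k)$ from $\mathcal E_i(k)$ and set
> $$[\mathbf x_i^q(k+1)]_i=\mathcal R_\delta^{\delta+\alpha k/K}\big([\mathbf x_i^q(k)]_i+(\mathbf v_i^q(k)-\delta\mathbf 1)/K\big).$$
> 2. For $j\ne i$, let $[\mathbf x_i^q(k+1)]_j$ be the copy of part $j$ with the largest sum among those held by $i$ and its neighbors.
>
> *Online learning phase.*
>
> 3. At each time in the block, play a lossless rounding of $[\mathbf x_i^q(K+1)]_i$.
> 4. Draw a uniform permutation $t_i^{q,1},\dots,t_i^{q,L}$ of the block. At time $t=t_i^{q,k}$ with $k\le K$, draw a uniform unit vector $\mathbf u_i^q(k)$. Obtain $\mathcal X_i^q(k)$ by random rounding of $\mathbf x_i^q(k)+\delta\mathbf u_i^q(k)$, and set
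> $$\mathbf g_i^q(k)=(N/\delta)\,f^t(\mathcal X_i^q(k))\,\mathbf u_i^q(k).$$
> 5. For $k\in[K]$, set $\mathbf d_i^q(k)=(1-\rho_k)\mathbf d_i^q(k-1)+\rho_k\mathbf g_i^q(k)$ and feed $[\mathbf d_i^q(k)]_i$ to $\mathcal E_i(k)$.

Let $\bar{\mathbf x}^q(k)$ be the vector with parts $[\mathbf x_i^q(k)]_i$. "Lossless" means that the joint play is feasible and has conditional expected value at least $F^t(\bar{\mathbf x}^q(K+1))$. One example is $\mathcal R_0^1$ followed by random rounding.

We read two details of the listing in [1] as its proofs do. First, the listing prints $N_i$ in the estimator, whereas Sec. 4.1 and Appendix II-B of [1] use $N$. For the Regularized Follow the Leader (RFTL) experts used there, the difference only rescales the learning rate.

Second, ties in Step 2 go to the more recent copy. By (P2), the sum of each part is nondecreasing in $k$, so Step 2 always selects the newest available copy. Copies travel one edge per step, and we obtain the delay property asserted in Appendix III-C of [1]:
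$$[\mathbf x_i^q(k)]_j=[\bar{\mathbf x}^q(l)]_j\quad\text{for some } l \text{ with }\max\{1,k-d_{\mathcal G}\}\le l\le k.\tag{5}$$
We use nothing else about the communication.

Let $r_i(k)$ be the positive part of
$$\max_{\mathbf v\in\widetilde{\mathcal M}_i}\ \mathbb E\sum_{q=1}^Q\big\langle[\mathbf d_i^q(k)]_i,\mathbf v-\mathbf v_i^q(k)\big\rangle.$$
The bounds of [1] are stated in terms of a constant $C_0$ with $r_i(k)\le C_0\sqrt Q$. We need only the averaged form
$$\frac1K\sum_{k=1}^Kr_i(k)\le C_0\sqrt Q\qquad\text{for all }i.\tag{6}$$

With $\gamma=\min_i\min\{1,\kappa_i/\sqrt{N_i}\}$ and $C_\delta=\gamma/(\sqrt N+2)$, the parameters chosen in [1] are
$$L=T^{7/9},\quad K=T^{2/3},\quad\delta=C_\delta T^{-1/9},\quad\alpha=1-\frac{(\sqrt N+1)\delta}{\gamma},\quad\rho_k=\frac2{(k+3)^{2/3}}.\tag{7}$$
They meet the conditions above. As in [1], we treat $K$, $L$ and $Q$ as integers.

### 3.2 Regret Analysis

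We first bound the movement of the iterates and the consensus error.

**Lemma 1.** *For all $q$, $i$ and $k\in[K]$, the following statements hold with $c=6$:*

*i) each part $[\mathbf x_i^q(k)]_j$ lies in $[\delta,\delta+\alpha]^{N_j}$ and has at most $\kappa_j$ entries above $\delta$;*

*ii) $\mathbb E\|\bar{\mathbf x}^q(k+1)-\bar{\mathbf x}^q(k)\|_1\le c\kappa/K$ and $\mathbb E\|\bar{\mathbf x}^q(k)-\mathbf x_i^q(k)\|_1\le c\kappa d_{\mathcal G}/K$.*

*Proof.* See Appendix I-A. ∎

In particular, the points rounded in Step 4 lie in $[0,1]^N$.

Let $\bar F^q$ be the average of $F^t$ over block $q$, and let $\mathcal H^q$ be the history through the Frank-Wolfe phase of that block. The experts' outputs are determined by $\mathcal H^q$, and their rewards are linear. The relevant error is therefore the bias
$$b_i^q(k)=\mathbb E\,\Big\|\mathbb E[\mathbf d_i^q(k)\mid\mathcal H^q]-\nabla\bar F^q(\bar{\mathbf x}^q(k))\Big\|_\infty.$$

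**Lemma 2.** *With $\rho=\min_k\rho_k$, it holds for all $q$ and $i$ that*
$$\frac1K\sum_{k=1}^Kb_i^q(k)\le\frac{\kappa\phi}K\Big(c\,d_{\mathcal G}+\frac{c+1}\rho\Big).$$

*Proof.* See Appendix I-B. ∎

Inserting Lemma 2 into the continuous greedy recursion gives the regret bound.

**Theorem 1.** *With $C_0$ as in (6) and $c=6$, Algorithm 1 satisfies*
$$\mathbb E[\mathcal R_T]\le(1-\alpha)\phi T+C_0IL\sqrt Q+\frac{\kappa^2\phi T}K\Big(2c\,d_{\mathcal G}+\frac{2c+2}\rho+\frac12\Big).\tag{8}$$
*Under (7), this yields*
$$\mathbb E[\mathcal R_T]\le(\phi+C_0I)\,T^{8/9}+18\kappa^2\phi\,T^{7/9}+\big(12d_{\mathcal G}+\tfrac12\big)\kappa^2\phi\,T^{1/3}.\tag{9}$$
*In particular, the bound of [1, Theorem 4] holds:*
$$\begin{aligned}\mathbb E[\mathcal R_T]\le{}&\Big((1-1/e)L_1C_{\mathcal M}C_\delta+(2-1/e)L_1C_\delta+\frac{3(C_2+D^2)}{4C_\delta}+C_0I\Big)T^{8/9}\\&+\frac34C_3C_\delta T^{2/3}+\frac{2L_1N^3d_{\mathcal G}\sum_iD_i}{C_\delta}T^{4/9}+\frac{L_2D^2}2T^{1/3},\end{aligned}\tag{10}$$
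*where*
$$L_1=2\sqrt N\phi,\quad L_2=4N\phi,\quad D_i=\sqrt{\min\{2\kappa_i,N_i\}},\quad D^2=\textstyle\sum_iD_i^2,$$
$$C_{\mathcal M}=(\sqrt\kappa/\gamma+1)\sqrt N+\sqrt\kappa/\gamma,\quad C_2=2\sqrt[3]{16}\,L_1^2N^2,\quad C_3=\sqrt[3]{16}\,\big(2L_1^2+(2L_1+3DL_2)^2\big).$$

*Proof.* See Appendix I-C. ∎

## 4 Bounding the Sampling Violation

As in [1], the sparsity in Lemma 1 i) makes infeasible queries unlikely. Averaging over the perturbation saves a factor of two over [1, Theorem 5].

**Theorem 2.** *For all $q$, $i$ and $k\in[K]$, Algorithm 1 satisfies $\mathbb P(\mathcal X_i^q(k)\notin\mathcal I)\le(N-\kappa)\delta$. Under (7), this bound is $(N-\kappa)C_\delta T^{-1/9}$, and*
$$\sum_{q=1}^Q\sum_{k=1}^K\mathbb P\big(\mathcal X_i^q(k)\notin\mathcal I\big)\le(N-\kappa)C_\delta\,T^{7/9}.$$

*Proof.* See Appendix II-A. ∎

Theorems 1 and 2 together give the main result of [1]. Its matching lower bound, [1, Proposition 1], also follows from (4). We make explicit the condition $N_i>\kappa_i$, which is implicit there.

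**Proposition 1.** *Assume (7). Suppose that some agent $i$ has $N_i>\kappa_i$ and $\mathbf 1^\top\mathbf v_i^q(k)=\delta N_i+\alpha\kappa_i$ for all $q,k$. Replace the rounding in Step 1 by any sum-preserving operator with values in $[\delta,\delta+\alpha]^{N_i}$. Then $\sum_{q,k}\mathbb P(\mathcal X_i^q(k)\notin\mathcal I)=\Omega(T^{7/9})$.*

*Proof.* See Appendix II-B. ∎

## 5 Further Consequences

Nothing in this section is needed for Theorems 1 and 2.

Two more algorithms appear in [1]. The plain bandit algorithm omits the rounding in Step 1 and uses (7). The full-information algorithm also omits it, and takes $\delta=0$, $\alpha=1$, an even $K=L=T^{3/5}$, and $\mathbf g_i^q(k)=\nabla F^{t_i^{q,k}}(\mathbf x_i^q(k))$. Its step-sizes are those of (7) for $k\le K/2+1$, and $1.5/(K-k+2)^{2/3}$ afterwards.

**Proposition 2.** *Both algorithms satisfy (8) with $c=1$, and hence the bounds of [1, Theorems 1 and 2].*

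*Proof.* See Appendix III-A. ∎

Since $\mathbf g_i^q(k)$ has size of order $1/\delta$, one may ask whether $C_0$ can be chosen independently of $T$, as [1] takes for granted. For the averaged form (6), it can.

**Proposition 3.** *Suppose that $(1-\rho_k)\rho_{k-1}\le\rho_k$ for $k\ge2$, and let $\bar\rho=\frac1K\sum_k\rho_k$. In Algorithm 1, suitably tuned Euclidean RFTL experts satisfy (6) with*
$$C_0=\phi\sqrt{2\kappa\,(N+N^4\bar\rho/\delta^2)}.$$
*Under (7), the hypothesis holds and $\bar\rho/\delta^2\le6/C_\delta^2$.*

*Proof.* See Appendix III-B. ∎

**Remark 1.** The exponents $8/9$ and $7/9$ are tied to the choice (7). For $0<a\le1/5$, take $\rho_k=1$, $K=T^a$, $Q=T^{4a}$, $\delta=T^{-a}/3$ and $\alpha=1-2\delta$. Then (8), Proposition 3 and Theorem 2 give regret $\mathcal O(T^{1-a})$ and cumulative violation $\mathcal O(T^{4a})$. At $a=1/6$, both exponents improve.

## 6 Conclusion

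This paper reproved the regret and sampling-violation guarantees of [1] from first moments. The rounding is stable because all but one of its suitably shifted increments have a known sign. The feedback enters the Frank-Wolfe recursion only through its bias and the experts' regret. It would be of interest to find a similar stability argument for general matroids, where many coordinates may remain fractional.

## Appendix I: Proofs Pertaining to the Regret Bound

### A. Proof of Lemma 1

Fix $q$ and $i$, and rescale:
$$\mathbf z_k=\frac K\alpha\big([\mathbf x_i^q(k)]_i-\delta\mathbf 1\big),\qquad\mathbf w_k=\frac1\alpha\big(\mathbf v_i^q(k)-\delta\mathbf 1\big)\in\mathcal M_i.$$
Step 1 becomes $\mathbf z_1=\mathbf 0$ and $\mathbf z_{k+1}=\mathcal R_0^k(\mathbf z_k+\mathbf w_k)$. By (P1) and (P2), the vector $\mathbf z_k\in[0,k-1]^{N_i}$ has sum at most $(k-1)\kappa_i$, and at most one entry outside $\{0,k-1\}$. It therefore has at most $\kappa_i$ positive entries. Together with (5), this proves i).

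Now condition on everything before the $k$-th rounding, and put
$$U=\{n:z_k(n)=k-1>0\},\qquad\boldsymbol\xi=\mathbf z_{k+1}-\mathbf z_k-\mathbf 1_U.$$
Both $|U|$ and $\mathbf 1^\top\mathbf w_k$ lie in $[0,\kappa_i]$. Thus (P2) gives $\|\mathbb E\boldsymbol\xi\|_1=\|\mathbf w_k-\mathbf 1_U\|_1\le2\kappa_i$ and $|\mathbf 1^\top\boldsymbol\xi|\le\kappa_i$.

If $n\in U$, then $\xi(n)=z_{k+1}(n)-k\le0$. If $z_k(n)=0$, then $\xi(n)=z_{k+1}(n)\ge0$. So every entry of $\boldsymbol\xi$, except possibly one entry $n_0$, has a fixed sign. Consequently,
$$\mathbb E\sum_{n\ne n_0}|\xi(n)|=\sum_{n\ne n_0}|\mathbb E\xi(n)|\le2\kappa_i,\qquad|\xi(n_0)|\le\kappa_i+\sum_{n\ne n_0}|\xi(n)|.$$
Hence $\mathbb E\|\boldsymbol\xi\|_1\le5\kappa_i$ and $\mathbb E\|\mathbf z_{k+1}-\mathbf z_k\|_1\le6\kappa_i$. Multiplying by $\alpha/K\le1/K$ and summing over $i$ gives the first bound in ii).

By (5), on every sample path,
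$$\|\bar{\mathbf x}^q(k)-\mathbf x_i^q(k)\|_1\le\sum_{l=\max\{1,k-d_{\mathcal G}\}}^{k-1}\|\bar{\mathbf x}^q(l+1)-\bar{\mathbf x}^q(l)\|_1.$$
Taking expectations gives the second bound. ∎

### B. Proof of Lemma 2

Fix $q$ and $i$. Write $F=\bar F^q$, $\mathbf x_k=\bar{\mathbf x}^q(k)$, $\mathbf x_0=\mathbf x_1$ and $s=c\kappa/K$. Given $\mathcal H^q$, the time $t_i^{q,k}$ is uniform on the block and independent of $\mathbf u_i^q(k)$. Thus (4) gives
$$\mathbb E[\mathbf g_i^q(k)\mid\mathcal H^q]=\nabla F(\mathbf x_i^q(k)).$$
By Step 5, the error $\boldsymbol\varepsilon_k=\mathbb E[\mathbf d_i^q(k)\mid\mathcal H^q]-\nabla F(\mathbf x_k)$ satisfies
$$\boldsymbol\varepsilon_k=(1-\rho_k)\big(\boldsymbol\varepsilon_{k-1}+\nabla F(\mathbf x_{k-1})-\nabla F(\mathbf x_k)\big)+\rho_k\big(\nabla F(\mathbf x_i^q(k))-\nabla F(\mathbf x_k)\big).$$
Let $b_k=\mathbb E\|\boldsymbol\varepsilon_k\|_\infty$. By (1) and Lemma 1 ii),
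$$b_0\le\phi,\qquad b_k\le(1-\rho_k)b_{k-1}+\phi s+\rho_k\phi s\,d_{\mathcal G}.$$
Since $1-\rho_k\le1-\rho$, induction gives
$$b_k\le\phi\big(s\,d_{\mathcal G}+s/\rho+(1-\rho)^k\big).$$
Averaging over $k\in[K]$, with $\sum_{k\ge1}(1-\rho)^k\le1/\rho\le\kappa/\rho$, completes the proof. ∎

### C. Proof of Theorem 1

Let $\mathbf x^\star$ be the indicator vector of a best feasible set in hindsight. Put $\mathbf v^\star=\alpha\mathbf x^\star+\delta\mathbf 1$ and $h=\alpha/K$. Within block $q$, write $F=\bar F^q$ and $\mathbf x_k=\bar{\mathbf x}^q(k)$, and let $\mathbf v_k$ have parts $\mathbf v_i^q(k)$.

The increment before rounding is
$$(\mathbf v_k-\delta\mathbf 1)/K=h\mathbf x^\star-(\mathbf v^\star-\mathbf v_k)/K,$$
and its $\ell_1$-norm is at most $\kappa/K$. By (P3), (2) and (3),
$$\mathbb EF(\mathbf x_{k+1})\ge\mathbb E\Big[F(\mathbf x_k)+h\big(F(\mathbf x^\star)-F(\mathbf x_k)\big)-\frac1K\langle\nabla F(\mathbf x_k),\mathbf v^\star-\mathbf v_k\rangle\Big]-\frac{\kappa^2\phi}{2K^2}.\tag{11}$$
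The vector $\mathbf v_k$ is determined by $\mathcal H^q$, and $\|[\mathbf v^\star-\mathbf v_k]_i\|_1\le2\kappa_i$. Conditioning on $\mathcal H^q$ therefore gives
$$\mathbb E\langle\nabla F(\mathbf x_k),\mathbf v^\star-\mathbf v_k\rangle\le\sum_i\Big(\mathbb E\big\langle[\mathbf d_i^q(k)]_i,[\mathbf v^\star-\mathbf v_k]_i\big\rangle+2\kappa_ib_i^q(k)\Big).\tag{12}$$

Let $V=\sum_q\bar F^q(\mathbf x^\star)\in[0,Q\phi]$ and $G_k=V-\sum_q\mathbb E\bar F^q(\bar{\mathbf x}^q(k))$. Summing (11) and (12) over $q$ yields
$$G_{k+1}\le(1-h)G_k+\frac{B_k}K,\qquad B_k=\sum_i\Big(r_i(k)+2\kappa_i\sum_qb_i^q(k)\Big)+\frac{Q\kappa^2\phi}{2K}.$$
We have $B_k\ge0$, $G_1\le V$ and $(1-h)^K\le e^{-\alpha}\le1/e+1-\alpha$. Since the played rounding is lossless, unrolling the recursion gives
$$\mathbb E[\mathcal R_T]\le L\,(G_{K+1}-V/e)\le(1-\alpha)\phi T+\frac LK\sum_{k=1}^KB_k.$$
Now (6) and Lemma 2 give (8).

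Under (7), we have $1-\alpha\le T^{-1/9}$, $L\sqrt Q=T^{8/9}$, $T/K=T^{1/3}$ and $1/\rho\le(4K)^{2/3}/2=2^{1/3}T^{4/9}$. Since $14\cdot2^{1/3}<18$, we obtain (9).

It remains to compare constants. From the definitions, $N\ge\kappa$, $D^2\ge\kappa$, $C_\delta\le1/3$ and $C_2\ge16N^3\phi^2$. Also $\gamma\sqrt N\ge1$, which gives $C_{\mathcal M}C_\delta\ge1$. Therefore,
$$\begin{aligned}\phi&\le(1-1/e)L_1C_{\mathcal M}C_\delta,&18\kappa^2\phi&\le\frac92D\sqrt{C_2}\le\frac{3(C_2+D^2)}{4C_\delta},\\12\kappa^2\phi&\le\frac{2L_1N^3\sum_iD_i}{C_\delta},&\kappa^2\phi&\le L_2D^2.\end{aligned}\tag{13}$$
Thus the right side of (9) is at most that of (10) for every $T\ge1$. ∎

## Appendix II: Proofs Pertaining to the Sampling Violation

### A. Proof of Theorem 2

Condition on $\mathcal H^q$. By Lemma 1 i), there is a set $\mathcal B\in\mathcal I$ of size $\kappa$ outside which every entry of $\mathbf x_i^q(k)$ equals $\delta$. An infeasible sample must contain one of the $N-\kappa$ elements outside $\mathcal B$. Each of them is sampled with probability exactly $\delta$, because $\mathbf u_i^q(k)$ has mean zero. The union bound gives the first claim. Under (7), we have $QK\delta=C_\delta T^{7/9}$, which gives the second. ∎

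### B. Proof of Proposition 1

The vector $\mathbf y=([\mathbf x_i^q(k)]_i-\delta\mathbf 1)/\alpha\in[0,1]^{N_i}$ has sum $\kappa_i(k-1)/K$. For the last $\lfloor K/(2\kappa_i)\rfloor$ values of $k\in[K]$, this sum is at least $\kappa_i-1/2$. The $\kappa_i-1$ largest entries contribute at most $\kappa_i-1$, so the $\kappa_i$-th largest is at least $1/(2N_i)$.

Let $\mathcal B\subseteq\mathcal A_i$ index the $\kappa_i+1$ largest entries. Any sample containing $\mathcal B$ is infeasible. Applying (4) to $P(\mathbf x)=\prod_{n\in\mathcal B}x(n)$ gives
$$\mathbb P\big(\mathcal B\subseteq\mathcal X_i^q(k)\mid\mathcal H^q\big)=P(\mathbf x_i^q(k))\ge\delta\Big(\frac\alpha{2N_i}\Big)^{\kappa_i}.$$
Since $\alpha\ge1/(\sqrt N+2)$, summing over these $k$ and all $q$ gives $\Omega(QK\delta)=\Omega(T^{7/9})$. ∎

## Appendix III: Proofs Pertaining to Section 5

### A. Proof of Proposition 2

Without rounding, each part increases entrywise, so the maximum consensus of [1] selects the newest copy and (5) holds. Every increment has $\ell_1$-norm at most $\kappa/K$, so Lemma 1 ii) holds with $c=1$. In both algorithms, $\mathbb E[\mathbf g_i^q(k)\mid\mathcal H^q]=\nabla\bar F^q(\mathbf x_i^q(k))$. Appendices I-B and I-C then give (8) with $c=1$. Both step-size rules satisfy $1/\rho\le2^{1/3}K^{2/3}$.

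For bandit feedback, we obtain (9) with $6$ and $2d_{\mathcal G}$ in place of $18$ and $12d_{\mathcal G}$. The bound of [1, Theorem 2] is (10) with $\kappa N$ in place of $2N^3$. It follows from (13) and $2\kappa^2\phi\le L_1\kappa N\sum_iD_i/C_\delta$.

For full information, we obtain
$$\mathbb E[\mathcal R_T]\le(C_0I+6\kappa^2\phi)\,T^{4/5}+\big(2d_{\mathcal G}+\tfrac12\big)\kappa^2\phi\,T^{2/5}.$$
The bound of [1, Theorem 1] is
$$(C_1+C_0I+D^2)\,T^{4/5}+\Big(L_2D^2/2+L_2\kappa d_{\mathcal G}\sum_iD_i\Big)T^{2/5},$$
where $C_1=4L_1^2+32(2L_1+DL_2)^2$. It follows from (13), together with $C_1+D^2\ge(L_2^2+1)D^2\ge2L_2D^2\ge8\kappa^2\phi$ and $L_2\kappa\sum_iD_i\ge4\kappa^2\phi$. ∎

### B. Proof of Proposition 3

We use the standard RFTL bound [14, Theorem 2.11]. With regularizer $\|\mathbf v-\delta\mathbf 1\|^2/(2\eta)$ and any reward vectors $\mathbf d^1,\dots,\mathbf d^Q$, the regret against $\mathbf v$ is at most
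$$\frac{\|\mathbf v-\delta\mathbf 1\|^2}{2\eta}+\eta\sum_q\|\mathbf d^q\|^2.$$
On $\widetilde{\mathcal M}_i$, the first term is at most $\kappa/(2\eta)$.

Write $\mathbf d_i^q(k)=\sum_{l\le k}a_{k,l}\,\mathbf g_i^q(l)$. The weights are nonnegative and sum to at most one. By the hypothesis and induction on $k$, each is at most $\rho_k$, so $\sum_la_{k,l}^2\le\rho_k$.

Given $\mathcal H^q$ and the permutation, the vectors $\mathbf g_i^q(l)$ are independent. Their means have norm at most $\sqrt N\phi$, by (1) and (4). Their norms are at most $N^2\phi/\delta$, since submodularity gives $f^t\le N\phi$ on all sets. Hence
$$\frac1K\sum_k\mathbb E\|\mathbf d_i^q(k)\|^2\le\phi^2\big(N+N^4\bar\rho/\delta^2\big)=:\Gamma^2.$$
The choice $\eta=\sqrt{\kappa/(2Q)}/\Gamma$ gives (6) with $C_0=\Gamma\sqrt{2\kappa}$.

Under (7), the increments of $1/\rho_k=(k+3)^{2/3}/2$ are at most one, which is equivalent to the hypothesis. Finally, $\bar\rho\le6K^{-2/3}$, so $\bar\rho/\delta^2\le6T^{-2/9}/C_\delta^2\le6/C_\delta^2$. ∎
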